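# The Instance-Wise Query Complexity of Correlation Clustering with a Noisy Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider correlation clustering of $n$ objects whose similarities can be observed only through noisy queries. Kuroki, Miyauchi, Bonchi, and Chen obtain cost $5\,\mathrm{OPT}+\epsilon$ at confidence $1-\delta$. Their query bound ranges from $n^2\log(n/\delta)$ to about $n^6\epsilon^{-2}\log(n/\delta)$, and they leave lower bounds open. We give a polynomial-time algorithm that attains any ratio above the best offline ratio, allows $\epsilon=0$, and makes $O(n^2\log(n/\delta))$ expected queries on every instance. The coefficient of $\log(1/\delta)$ is an explicit function of an optimal clustering and can be as small as a constant. We prove a lower bound that matches this coefficient on every instance, up to a constant factor and an arbitrarily small constant change in the ratio. For a fixed budget, we obtain a gap-free error exponent that is optimal in the worst case.

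## 1 Introduction

Let $V=[n]$, $E=\binom V2$, and $m=|E|$, and let $s:E\to[0,1]$ be a similarity function. For a clustering $C$ of $V$, write $C(e)=1$ if the pair $e$ lies inside a cluster and $C(e)=0$ otherwise. *Correlation clustering* [3] asks to minimize
$$\mathrm{cost}_s(C)=\sum_{e\in E}|s(e)-C(e)|.$$
The minimum is denoted by $\mathrm{OPT}(s)$. A clustering is *$(\beta,\epsilon)$-approximate* if its cost is at most $\beta\,\mathrm{OPT}(s)+\epsilon$.

Similarities that come from experiments or human judgments are expensive and unreliable. Kuroki et al. [13] model this by an oracle that returns an independent sample with mean $s(e)$ whenever $e$ is queried. Their algorithm KC-FC decides on which side of $1/2$ each similarity lies and then runs KwikCluster [1]. Their main theorem gives a $(5,\epsilon)$-approximation at confidence $1-\delta$, with cost averaged over the random pivots. Up to further logarithms, the leading term of its sample complexity is
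$$\sum_{e\in E}\tilde\Delta_e^{-2}\log(n/\delta),\tag{1}$$
where $\tilde\Delta_e\le|s(e)-1/2|+\epsilon/(24m)$ is a regularized gap. They pose the derivation of a lower bound as an open problem, the difficulty being that many answers are correct.

We show that these gaps do not govern the problem, and we identify the quantity that does.

### 1.1 Our contributions

Suppose that offline correlation clustering with binary similarities has an expected-polynomial-time algorithm with expected ratio $\alpha$. Fix any $\beta>\alpha$. One can take $\beta=1.49$ by [5], $\beta=1.387$ by the preprint [9], and $\beta=4/3$ by the computer-assisted preprint [2].

- **Fixed confidence (Theorem 1).** For every $\epsilon\ge0$, our algorithm returns a $(\beta,\epsilon)$-approximate clustering with probability $1-\delta$. Its query bound never exceeds a constant times (1), and is often polynomially smaller. The coefficient of $\log(1/\delta)$ is an explicit quantity $H^*$.
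- **A lower bound for every instance (Theorem 2).** Every correct algorithm needs $\Omega(H^*\log(1/\delta))$ queries, whatever its running time. The comparison with Theorem 1 uses an arbitrarily small constant slack in the ratio.
- **Fixed budget (Theorem 3).** With $T=\Omega(n^2)$ Bernoulli queries, the error probability is $\exp(-\Omega(T(1+\epsilon+\mathrm{OPT})/n^2))$. This exponent is optimal in the worst case.

The table shows the coefficient of $\log(1/\delta)$ for $\epsilon=1$.

| Instance | Bound of [13], ratio 5 | Optimal value, ratio $\beta$ |
|---|---|---|
| $s\equiv1/2$ | $O(n^6)$ | $\Theta(1)$ |
| $s\equiv0$ | $O(n^2)$ | $\Theta(n^2)$ |
| $k$ disjoint cliques of equal size | $O(n^2)$ | $\Theta(n+k^2)$ |
| $k$ cliques of size $a$ and $k$ of size $3a$ | $O(n^2)$ | $\Theta(n+k^2)$ if $\beta>3$; $\Theta(nk)$ if $\beta<3$ |

### 1.2 Related work

**Correlation clustering with queries.** For exact binary answers, $T$ queries give expected cost $3\,\mathrm{OPT}+O(n^3/T)$ [4, 8]. Garg et al. [10] prove a tight lower bound for purely additive error. These are worst-case results without noise. For arbitrary weighted similarities with noise, the best previous guarantees we know of are those of [13]. Our offline step uses the reduction from weighted to binary similarities of Chawla et al. [6]. The observation that pairs with similarity near $1/2$ are costly for every clustering underlies the rounding of weights in [3].

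**Pure exploration.** Degenne and Koolen [7] characterize the asymptotic complexity of general bandit problems with several correct answers. Their expression optimizes over answers, allocations, and alternative instances. For our problem it provides neither a closed form nor a polynomial-time algorithm. Separating the search for a candidate from its verification is an idea of Karnin [11]. Our lower bound uses the change of measure of Kaufmann et al. [12].

**Other clustering settings.** Teo et al. [14] study exact recovery of a planted partition as $\delta\to0$, where the closest alternatives split or merge clusters. We use splits and merges too, together with alternatives that attach vertices to a cluster, as in the lower bound of [8]. We assume no planted partition.

## 2 Problem statements

A query of $e$ returns a fresh sample with mean $s(e)$. In the *bounded model*, which includes Bernoulli feedback, samples lie in $[0,1]$. In the *sub-Gaussian model*, the noise is $R$-sub-Gaussian for a known constant $R$.

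**Problem 1 (Fixed confidence).** Given $\delta$ and $\epsilon$, return a $(\beta,\epsilon)$-approximate clustering with probability at least $1-\delta$ on every instance, while minimizing the expected number of queries $\mathbb E[T]$.

**Problem 2 (Fixed budget).** Given $T$ queries, minimize the probability that the output is not $(\beta,\epsilon)$-approximate.

We assume $n\ge3$, $0\le\epsilon\le m$, and $\delta\le1/2$, and write $\ell=\log(1/\delta)$. Logarithms are natural and arithmetic has unit cost. Hidden constants depend only on $R$ and the fixed ratios.

The cluster of $v$ in $C$ is $C(v)$. The number of pairs on which clusterings $C$ and $Z$ differ is $d(C,Z)$, so $d(C,Z)\le\mathrm{cost}_s(C)+\mathrm{cost}_s(Z)$. For a vector $w$ indexed by pairs, $w(Y)=\sum_{e\in Y}w_e$.

## 3 Fixed confidence setting

**The complexity of an instance.** Fix any optimal clustering $C^*$ and put $r^*_e=|s(e)-C^*(e)|$. Let $\rho\ge1$. Consider a pair whose endpoints lie in clusters of sizes $a\le b$. Call it *$\rho$-balanced* if the two clusters are distinct and $b\le\rho a$. With respect to $C^*$, define
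$$g_e=\begin{cases}ab&\text{if $e$ is $\rho$-balanced,}\\ b&\text{otherwise,}\end{cases}\qquad H_\rho(\lambda)=1+\sum_{e\in E}\frac1{\lambda+g_e}.$$
This will be the cost of verifying a clustering when an additive error of order $\lambda$ is affordable.

The learner can afford more error if it certifies that $\mathrm{OPT}$ is large. The part of a disagreement $r\ge0$ that about $\ell/\gamma$ samples can certify is measured by
$$\varphi_\gamma(r)=r\exp(-\gamma/r)\ \ \text{(bounded model)},\qquad\varphi_\gamma(r)=r\,\mathbf 1[r^2\ge\gamma]\ \ \text{(sub-Gaussian model)},$$
with $\varphi_\gamma(0)=0$. Let $D=|\{e:r_e^*\ge1/4\}|$, and set
$$L_\gamma=1+\epsilon+D+\sum_e\varphi_\gamma(r^*_e),\qquad H^*_\rho=\inf_{\gamma>0}\Big(H_\rho(L_\gamma)+\frac1\gamma\Big).$$
The learner knows none of these quantities. For binary $s$, we simply have $H^*_\rho=\Theta(H_\rho(1+\epsilon+\mathrm{OPT}))$.

**Algorithm details.** Given $\rho<\beta$, fix $\sigma$ with $\max\{\alpha,\rho\}<\sigma<\beta$. Next fix a sufficiently small constant $\theta\le1/20$, satisfying in particular $\alpha+\theta\le\sigma$ and $\rho\frac{1+\theta}{1-\theta}\le\sigma$. Finally fix a sufficiently large constant $K$. Empirical means are stretched by
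$$\psi(x)=\min\Big\{1,\max\Big\{0,\frac{x-\theta/4}{1-\theta/2}\Big\}\Big\}.$$

Given an estimate $\hat s$, a clustering $C$, and $\lambda\ge1$, put $\hat r_e=|\hat s(e)-C(e)|$ and $a_v=|C(v)|$. A vertex $u$ is *loose toward* a cluster $A$ of $C$ if $\sum_{v\in A\setminus\{u\}}\hat r_{uv}>\theta|A|$. A pair $uv$ is *protected* if it is $\sigma$-balanced in $C$ and neither endpoint is loose toward $C(u)$ or $C(v)$. The verification weights are
$$w_e=\frac1{\lambda+\hat g_e}+\frac{\hat r_e}\lambda,\qquad \hat g_{uv}=\begin{cases}a_ua_v&\text{if $uv$ is protected,}\\ \max\{a_u,a_v\}&\text{otherwise.}\end{cases}\tag2$$

> **Algorithm 1: Estimate and Verify (EV-FC).** Let $Q=m\log^2n+\ell$. For $j=1,2,\dots$:
>
> 1. Set $\gamma_j=2^{-j}\log n$, $N_j=\lceil K2^j\log n\rceil$, and $\ell_j=\log(2^{j+1}/\delta)$. Set $f_j=2^{-j}$ in the bounded model and $f_j=2^{-j/2}$ in the sub-Gaussian model.
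> 2. Query every pair $N_j$ times. Let $\bar s$ be the empirical means and $\hat s=\psi(\bar s)$.
> 3. Using Lemma 1 with failure probability $\exp(-\ell_j)$, compute $C$ with $\mathrm{cost}_{\hat s}(C)\le\sigma\,\mathrm{OPT}(\hat s)+\theta$.
> 4. Let $z_e=\bar s(e)$ if $C(e)=0$ and $z_e=1-\bar s(e)$ otherwise. Let $F=\{e:z_e\ge f_j\}$. Put $q_e=\varphi_{\gamma_j}(z_e)$ on $F$ and $q_e=0$ elsewhere.
> 5. Set $\lambda=1+\epsilon+\mathrm{cost}_{\hat s}(C)+q(E)$ and compute $w$ by (2). If $\ell_jw(E)>Q/\gamma_j$, go to the next round.
> 6. Query each $e$ another $N_j+\lceil K\ell_j(w_e+q_e/(\gamma_j\lambda))\rceil$ times. Form $z'_e$ from these new samples as in Step 4.
> 7. Return $C$ if $|z'_e-z_e|\le\theta/8$ for all $e\in E$ and $z'_e\ge z_e/2$ for all $e\in F$.

**Analysis.**

**Theorem 1.** *Fix $\beta>\alpha$ and $1\le\rho<\beta$. In either noise model, EV-FC returns a $(\beta,\epsilon)$-approximate clustering with probability at least $1-\delta$, and*
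$$\mathbb E[T]=O\Big(n^2\log n+\inf_{\gamma>0}\Big\{H_\rho(L_\gamma)\log\frac1\delta+\frac{\log(1/\delta)+n^2\log^2n}{\gamma}\Big\}\Big).$$
*Its expected running time is polynomial in $n$ and $\log(1/\delta)$.*

*Proof sketch.* Stretching makes an estimation error of order $\theta$ cost only a factor $1+O(\theta)$. If Step 7 accepts, then with high probability the pairs with larger errors have small total weight $w$, and $\lambda=O(1+\epsilon+\mathrm{cost}_s(C))$. The main structural result, Lemma 5, shows that arbitrary changes on a set of small weight preserve the ratio of $C$ up to a small error.

Protected pairs receive so little weight that a vertex may be attracted to an entire other cluster without being noticed. This is tolerable because that cluster is at most $\sigma$ times larger than the one the vertex would have to leave. The complete proof is in Appendix A. ∎

**Comparison with KC-FC.** Letting $\gamma\to\infty$ gives
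$$\mathbb E[T]=O\Big(n^2\log n+\frac{n^2\log(1/\delta)}{1+\epsilon+D}\Big),$$
whereas (1) is always $\Omega(n^2\log(n/\delta))$. Every pair with $|s(e)-1/2|\le1/4$ is counted in $D$. Thus the small gaps that inflate (1) reduce our bound.

**Statistical efficiency.** Appendix B proves the following converse.

**Theorem 2.** *Fix $1\le\beta<\rho$, and let $\epsilon\le m/4$ and $\delta\le1/16$. Let the feedback be Bernoulli (with the bounded $\varphi$) or Gaussian with variance $R^2$ (with the sub-Gaussian $\varphi$). Every algorithm for Problem 1 satisfies, on every instance $s$,*
$$\mathbb E[T]=\Omega\big(H^*_\rho\log(1/\delta)\big).$$

Theorem 1 gives $O(H^*_\rho\ell)$ once $\ell\ge n^2\log^2n$. In that regime, for every small fixed $\eta>0$, the optimal coefficient of $\ell$ lies between $\Omega(H^*_{\beta+\eta})$ and $O(H^*_{\beta-\eta})$. These two quantities are equal unless two clusters of $C^*$ have a size ratio in $(\beta-\eta,\beta+\eta]$. Even in that case, EV-FC with $\rho=\beta-\eta/2$ uses at most a constant times the queries of any algorithm with ratio $\beta-\eta$.

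## 4 Fixed budget setting

**Algorithm.** Query every pair $N=\lfloor T/m\rfloor$ times and stretch the empirical means by $\psi$. Apply Lemma 1 to the result, with failure probability $\exp(-3T)$.

**Theorem 3.** *Fix $\beta>\alpha$. There are constants $K,c>0$ with the following property. Suppose that $T\ge Kn^2$ in the bounded model, or $T\ge Kn^2\log n$ in the sub-Gaussian model. Then the output fails to be $(\beta,\epsilon)$-approximate with probability at most*
$$\exp\big(-cT(1+\epsilon+\mathrm{OPT}(s))/n^2\big).$$
*Conversely, let $1+\epsilon\le cn^2$ and let the feedback be Bernoulli or Gaussian. Every algorithm with budget $T$ fails with probability at least $\frac14\exp(-KT(1+\epsilon)/n^2)$ on some instance with $\mathrm{OPT}=O(1+\epsilon)$.*

The proof is in Appendix C.

**Comparison with KC-FB.** The fixed budget algorithm of [13] has ratio 5 and error bound $2n^3\exp(-2T\Delta^2/n^2)$. Its gap $\Delta$ is at most $1/2$ and can be as small as $\epsilon/(6m)$. Theorem 3 replaces $\Delta^2$ by a constant times $1+\epsilon+\mathrm{OPT}$.

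Combining Theorem 3 with Theorem 2 for $s\equiv0$ also settles the worst case of Problem 1. For Bernoulli feedback, $\epsilon=O(1)$, and $\delta\le1/16$, it is $\Theta(n^2\log(1/\delta))$.

## 5 Conclusions

Noisy queries allow any ratio above the offline one, with no additive error. The price of confidence is determined by the cluster sizes and by how much of the optimal cost can be certified. Our characterization uses a small slack in the ratio, and we do not claim that the terms independent of $\delta$ are optimal. The constants and the offline running time are large, so a practical version remains to be developed.

## Appendix A. Analysis of EV-FC

### A.1 Basic lemmas

The first lemma is the reduction of [6], in the form we need.

**Lemma 1.** *Given $y:E\to[0,1]$ and $\zeta\in(0,1)$, one can find, in expected time $\mathrm{poly}(n,\log(1/\zeta))$, a clustering whose cost under $y$ is at most $(\alpha+\theta)\mathrm{OPT}(y)+\theta$ with probability at least $1-\zeta$.*

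*Proof.* Make $M$ copies of each vertex, and give copies of the same vertex similarity 1. Give each pair of copies of $u\ne v$ an independent $\mathrm{Bernoulli}(y(uv))$ similarity. This binary instance has expected optimum at most $M^2\mathrm{OPT}(y)$.

There are at most $(nM)^{nM}$ clusterings of the copies. By Hoeffding's inequality, the largest deviation of a clustering's cost from its mean has expectation $O((nM)^{3/2}\sqrt{\log(nM)})$. This is at most $\theta M^2/2$ for a suitable $M=O(n^4)$.

Run the $\alpha$-approximation and keep one uniformly random copy of each vertex. The expected cost under $y$ is at most $\alpha\,\mathrm{OPT}(y)+\theta/2$. By Markov's inequality, the claimed bound holds with probability at least $\theta/(\alpha+\theta)$. Repeat and keep the cheapest result. ∎

Call $y:E\to[0,1]$ *faithful at $e$* if $y(e)\le(1+\theta)s(e)$ and $1-y(e)\le(1+\theta)(1-s(e))$. This implies $|y(e)-s(e)|\le\theta$.

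**Lemma 2.** *If $|\bar s(e)-s(e)|\le\theta/4$, then $\psi(\bar s)$ is faithful at $e$.*

*Proof.* We have $\psi(\bar s(e))\le s(e)/(1-\theta/2)\le(1+\theta)s(e)$. The other inequality follows from $1-\psi(x)=\psi(1-x)$. ∎

**Lemma 3.** *Let $K_0$ depend only on $\sigma$, and let $\theta$ be sufficiently small. Suppose that $s'$ is faithful at every pair and*
$$\mathrm{cost}_{s'}(C)\le\sigma\,\mathrm{cost}_{s'}(C^*)+K_0\theta\big(1+\epsilon+\mathrm{cost}_s(C)+\mathrm{OPT}(s)\big).$$
*Then $C$ is $(\beta,\epsilon)$-approximate for $s$.*

*Proof.* Consider the contribution of $e$ to $\mathrm{cost}(C)-\sigma\,\mathrm{cost}(C^*)$ when $s'$ is replaced by $s$. If $C(e)=C^*(e)$, faithfulness bounds its increase by $(\sigma-1)\theta r_e^*$. Otherwise the increase is at most $(1+\sigma)\theta$, and the two clusterings together pay exactly 1 on $e$. With $\xi=(K_0+1+\sigma)\theta$, we therefore have
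$$\mathrm{cost}_s(C)\le\sigma\,\mathrm{OPT}+\xi(1+\epsilon+\mathrm{cost}_s(C)+\mathrm{OPT}).$$
Let $\beta_1=(\sigma+\beta)/2$. For small $\theta$ we get $\xi\le1/4$ and $\mathrm{cost}_s(C)\le\beta_1\mathrm{OPT}+2\xi(1+\epsilon)$.

If $(\beta-\beta_1)\mathrm{OPT}+\epsilon/2\ge2\xi$, the claim follows. Otherwise $\mathrm{OPT}$, $\epsilon$, and $\mathrm{cost}_s(C)$ are all $O(\xi)$. Then $d(C,C^*)<1$ for small $\theta$, so $C=C^*$. ∎

Let $\mu_e=\min\{s(e),1-s(e)\}$. A batch of samples in round $j$ is *typical* if the empirical mean of every $e$ is within $\min\{\theta/16,\max\{\mu_e,f_j\}/8\}$ of $s(e)$.

**Lemma 4.** *Let $z'$ be the average of $N$ samples of one pair, or one minus that average, and let $r=\mathbb E[z']$. For a constant $c>0$:*

*(a) Each of $\Pr[z'\ge r+t]$ and $\Pr[z'\le r-t]$ is at most $\exp(-cNt^2)$ for $t>0$.*

*(b) If $r<\varphi_\gamma(z)/6$, then $\Pr[z'\ge z/2]\le\exp(-cN\gamma)$.*

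*(c) A batch with predetermined sample sizes, all at least $N_j$, is typical with probability at least $7/8$.*

*Proof.* Part (a) is the Hoeffding or sub-Gaussian bound.

For (b) in the bounded model, Chernoff's inequality gives $\Pr[z'\ge y]\le(3r/y)^{Ny}$. At $y=z/2$ this is at most $\exp(-N\gamma/2)$. In the sub-Gaussian model, the hypothesis forces $z^2\ge\gamma$ and $z/2-r\ge z/3$, so (a) applies.

For (c), part (a) handles deviations of $\theta/16$. A deviation of $\max\{\mu_e,f_j\}/8$ has probability at most $2\exp(-\Omega(N_j2^{-j}))$. In the sub-Gaussian model this follows from (a). In the bounded model it follows from Bernstein's inequality, since the variance of a sample is at most $\mu_e$. A union bound finishes the proof. ∎

### A.2 Approximation guarantee

**Lemma 5 (Robustness).** *Suppose that $\mathrm{cost}_{\hat s}(C)\le\sigma\,\mathrm{OPT}(\hat s)+\theta$, and let $w$ be given by (2). Let $s':E\to[0,1]$ agree with $\hat s$ outside a set $W$ with $w(W)\le\theta^3$. Then every clustering $Z$ satisfies*
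$$\mathrm{cost}_{s'}(C)\le\sigma\,\mathrm{cost}_{s'}(Z)+O\big(\theta(\lambda+d(C,Z))\big),$$
*where the hidden constant depends only on $\sigma$.*

*Proof.* Let $X$ be the set of pairs on which $C$ and $Z$ differ, and let $\Lambda=\lambda+|X|$. We modify $Z$ into a clustering $Z^\circ$ and then use the guarantee of $C$ against $Z^\circ$ under $\hat s$.

*Step 1: big clusters nearly survive in $Z$.* Call a cluster $A$ of $C$ *big* if $|A|\ge\sqrt\Lambda/\theta$. Since $\sum_{v\in A}|Z(v)\triangle A|\le2|X|$, each big $A$ has a cluster $A'$ of $Z$ with
$$|A'\triangle A|\le2\Lambda/|A|\le2\theta\sqrt\Lambda\le2\theta^2|A|.\tag3$$
Most of $A'$ lies in $A$, so distinct big clusters have distinct $A'$. Call $A\cap A'$ the *core* of $A$, and call the vertices of $A\setminus A'$ *strays*. Every pair between a stray and the core of its own cluster lies in $X$. Hence
$$\sum_{u\text{ stray}}a_u\le2\Lambda,\qquad\#\{\text{strays}\}\le2\theta\sqrt\Lambda.\tag4$$

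*Step 2: the clustering $Z^\circ$.* A stray $u\in A$ is a *migrant* if $u\in B'$ for a big cluster $B$ with $|B|\le\sigma|A|$, and $u$ is loose toward neither $A$ nor $B$. Obtain $Z^\circ$ by moving every migrant from its $B'$ to its $A'$.

Let $Y_1$ consist of the pairs between each migrant and the core of its $A$. Let $Y_2$ consist of those between each migrant and the core of its $B$. Both sets lie in $X$, and $Z^\circ$ agrees with $C$ on them. Writing $P=\sum_{u\text{ migrant}}a_u\le2\Lambda$, we have
$$|Y_1|\ge(1-2\theta^2)P,\qquad|Y_2|\le\sigma P,\qquad\hat r(Y_1\cup Y_2)\le(1+\sigma)\theta P.\tag5$$
Let $Y_0$ be the set of other pairs on which $Z^\circ$ and $Z$ differ. Each joins a migrant to another migrant, to $A'\setminus A$, or to $B'\setminus B$. By (3) and (4), $|Y_0|\le12\theta^2\Lambda$.

*Step 3: $|(W\cap X)\setminus Y_2|=O(\theta\Lambda)$.* Let $uv\in X$ with $a_u\ge a_v$. For each $x\in C(u)\setminus\{u,v\}$, transitivity forces $xu\in X$ or $xv\in X$. Thus $a_u\le|X|+1\le\Lambda$.

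Consequently, an unprotected pair of $X$ has $\hat g_e\le\Lambda$. A protected pair with an endpoint outside the big clusters has $\hat g_e\le\sigma\Lambda/\theta^2$. Since $w(W)\le\theta^3$, the set $W$ contains at most $\theta^3(\lambda+\sigma\Lambda/\theta^2)\le2\sigma\theta\Lambda$ pairs of these two kinds.

Any other pair of $X$ is protected and joins two big clusters, so its endpoints share a cluster of $Z$. If one endpoint is in a core, then the other is a migrant and the pair lies in $Y_2$. Otherwise both are strays, and (4) allows at most $4\theta^2\Lambda$ such pairs.

*Step 4: comparing costs.* Write $\Phi(y,Z)=\mathrm{cost}_y(C)-\sigma\,\mathrm{cost}_y(Z)$. With $r=|y(e)-C(e)|$, the pair $e$ contributes $(1-\sigma)r$ if $Z(e)=C(e)$, and $(1+\sigma)r-\sigma$ otherwise. Its contribution to $\Phi(s',Z)-\Phi(\hat s,Z^\circ)$ is therefore at most

- $1+\sigma$, if $e\in Y_0$;
- $-\sigma+2\sigma\hat r_e+(1+\sigma)\mathbf 1[e\in W]$, if $e\in Y_1$;
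- $1+\sigma\hat r_e$, if $e\in Y_2$;
- $\sigma\hat r_e\mathbf 1[e\in W\setminus X]+(1+\sigma)\mathbf 1[e\in W\cap X]$, otherwise.

By assumption $\Phi(\hat s,Z^\circ)\le\theta$. Summing gives
$$\Phi(s',Z)\le\theta+(|Y_2|-\sigma|Y_1|)+2\sigma\hat r(Y_1\cup Y_2)+\sigma\hat r(W)+(1+\sigma)\big(|Y_0|+|(W\cap X)\setminus Y_2|\big).$$
Here $\hat r(W)\le\lambda w(W)\le\theta^3\lambda$, and (5) gives $|Y_2|-\sigma|Y_1|\le2\sigma\theta^2P$. By Steps 2 and 3, the remaining terms are also $O(\theta\Lambda)$. ∎

**Lemma 6.** *Round $j$ returns a clustering that is not $(\beta,\epsilon)$-approximate with probability at most $2^{-j}\delta$.*

*Proof.* Step 3 fails with probability at most $\exp(-\ell_j)$. Condition on everything before Step 6, and assume that Step 3 succeeded. Put $r_e=|s(e)-C(e)|$ and
$$W=\{e:|z_e-r_e|>\theta/4\},\qquad W'=\{e\in F:r_e<q_e/6\}.$$
By Lemma 4(a), a pair in $W$ passes Step 7 with probability at most $\exp(-cK\ell_jw_e\theta^2/64)$. By Lemma 4(b), a pair in $W'$ passes with probability at most $\exp(-cK\ell_jq_e/\lambda)$. Different pairs are independent. So if $w(W)>\theta^3$ or $q(W')>\lambda/4$, the round accepts with probability at most $\exp(-\ell_j)$, for large $K$.

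Suppose instead that $w(W)\le\theta^3$ and $q(W')\le\lambda/4$. By Lemma 2, $\hat s$ is faithful outside $W$. Hence
$$\mathrm{cost}_{\hat s}(C)\le2\,\mathrm{cost}_s(C)+\theta^3\lambda,\qquad q(E)\le6\,\mathrm{cost}_s(C)+\lambda/4.$$
The definition of $\lambda$ now yields $\lambda\le2(1+\epsilon)+16\,\mathrm{cost}_s(C)$.

Let $s'$ equal $s$ on $W$ and $\hat s$ elsewhere, so that $s'$ is faithful at every pair. Lemma 5 with $Z=C^*$ supplies the hypothesis of Lemma 3, and $C$ is $(\beta,\epsilon)$-approximate. The total error probability is at most $2\exp(-\ell_j)=2^{-j}\delta$. ∎

### A.3 Sample complexity analysis and proof of Theorem 1

**Lemma 7 (Stability).** *If $\mathrm{cost}_{\hat s}(C)\le\lambda$ and $d(C,C^*)\le3\lambda$, then $w(E)=O(H_\rho(\lambda))$.*

*Proof.* The terms $\hat r_e/\lambda$ sum to at most 1, so it suffices to bound $\sum_e1/(\lambda+\hat g_e)$. Let $a_v^*=|C^*(v)|$, and note that $a_v^*\le a_v+3\lambda$.

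If $e$ is not $\rho$-balanced in $C^*$, then $\lambda+g_e\le4(\lambda+\hat g_e)$. If $g_e\le\rho\lambda$, then $\lambda+g_e\le(1+\rho)(\lambda+\hat g_e)$. These pairs contribute $O(H_\rho(\lambda))$.

The *remaining* pairs are $\rho$-balanced in $C^*$ and join clusters of size greater than $\sqrt\lambda$. Let $k$ be the number of such clusters. A cluster of size $a>\sqrt\lambda\ge1$ contributes $\binom a2/(\lambda+a)\ge1/8$ to $H_\rho(\lambda)$ through its internal pairs. Thus $k\le8H_\rho(\lambda)$.

The definition of looseness gives
$$\sum_{(u,A):\ u\text{ loose toward }A}|A|\le2\lambda/\theta.\tag6$$
Call $v$ *exceptional* if $|C(v)\triangle C^*(v)|>\theta a_v^*$ or if $v$ is loose toward $C(v)$. The vertices of the first kind have $\sum a_v^*\le2d(C,C^*)/\theta\le6\lambda/\theta$. All other vertices satisfy $a_v^*\le2a_v$. With (6), this gives $\sum_{v\text{ exceptional}}a_v^*\le10\lambda/\theta$.

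A vertex $v$ lies in at most $k\rho a_v^*$ remaining pairs, each contributing at most $1/\lambda$. So the remaining pairs with an exceptional endpoint contribute $O(k)$. By (6), those in which one endpoint is loose toward the other's cluster contribute $O(1)$.

Consider any other remaining pair $uv$. Most of $C(u)$ lies in $C^*(u)$, and likewise for $v$, so $C(u)\ne C(v)$. The ratio of their sizes is at most $\rho(1+\theta)/(1-\theta)\le\sigma$. Hence $uv$ is protected and $\hat g_{uv}\ge(1-\theta)^2g_{uv}$. These pairs contribute $O(H_\rho(\lambda))$. ∎

**Lemma 8.** *Let $\gamma\ge4\gamma_j$. If the first batch of round $j$ is typical, then $w(E)=O(H_\rho(L_\gamma))$. If the second batch is drawn and is also typical, then Step 7 accepts.*

*Proof.* Let $X$ be the set of pairs on which $C$ and $C^*$ differ, and let $r_e=|s(e)-C(e)|$. Optimality of $C^*$ gives $r(X)\ge|X|/2$. Lemma 2 gives $\hat r_e\ge r_e-\theta$, so $|X|\le3\,\mathrm{cost}_{\hat s}(C)\le3\lambda$.

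We next bound $L_\gamma$. The pairs of $X$ contribute at most $2|X|\le6\lambda$ to it. Outside $X$ we have $r_e=r_e^*$, and there are three contributions.

- A pair counted in $D$ has $\hat r_e\ge1/5$. There are at most $5\lambda$ of these.
- If $r_e\ge2f_j$, then $z_e\ge r_e/2$ and $e\in F$. Hence $q_e\ge\varphi_{\gamma/4}(r_e/2)\ge\varphi_\gamma(r_e)/2$, and these terms $\varphi_\gamma(r_e)$ sum to at most $2\lambda$.
- If $r_e<2f_j$, then $\varphi_\gamma(r_e)\le n^{-2}$ in the bounded model and $\varphi_\gamma(r_e)=0$ in the sub-Gaussian model.

Thus $L_\gamma\le15\lambda$, which implies $H_\rho(\lambda)\le15H_\rho(L_\gamma)$. Lemma 7 proves the first claim.

If both batches are typical, then $|z'_e-z_e|\le\theta/8$ for all $e$. Let $e\in F$, and recall that $\mu_e\le r_e$. If $r_e\ge f_j$, then $z'_e\ge7r_e/8$ and $z_e\le9r_e/8$. Otherwise $|z'_e-z_e|\le f_j/4\le z_e/4$. In both cases $z'_e\ge z_e/2$. ∎

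**Proof of Theorem 1.** By Lemma 6, a wrong answer is returned with probability at most $\delta$. It remains to bound the number of queries, which also proves termination.

Fix $\gamma$. We may assume $\gamma\ge1/m$, because the claimed bound is $O(Qm)$ at $\gamma=1/m$ and is $\Omega(Qm)$ for smaller $\gamma$. Let $h=O(H_\rho(L_\gamma))=O(m)$ be the bound in Lemma 8. Let $j_0$ be the least $j\ge1$ with
$$\gamma_j\le\gamma/4,\qquad Q/\gamma_j\ge2h\ell,\qquad2^jm\ge2h(j+1).$$
These conditions persist for larger $j$. The third holds from a constant index onward, and $j_0=O(\log n)$. Minimality gives
$$Q/\gamma_{j_0}=O(Q/\gamma+h\ell+m\log n+\ell).\tag7$$

For $j\ge j_0$ we have $\ell_jh\le h\ell+h(j+1)\le Q/\gamma_j$. So a round with a typical first batch passes Step 5. By Lemmas 4(c) and 8, each round $j\ge j_0$ stops with conditional probability at least $3/4$.

Since $q(E)\le\lambda$, the check in Step 5 ensures that round $j$ always makes $O((Q+j)/\gamma_j)$ queries. Therefore
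$$\mathbb E[T]=O\Big(\frac Q{\gamma_{j_0}}\Big(1+\sum_{i\ge0}4^{-i}2^i(1+i)\Big)\Big)=O(Q/\gamma_{j_0}),$$
and (7) gives the claimed bound. Apart from its queries, round $j$ takes expected time polynomial in $n$ and $\ell_j$. ∎

## Appendix B. Proof of Theorem 2

Say that a clustering is *correct* for an instance if it is $(\beta,\epsilon)$-approximate for it. Let $N_e$ be the expected number of queries of $e$ under $s$. We may assume that $N(E)=\mathbb E[T]$ is finite.

Let $\mathrm{KL}(x,y)$ be the divergence between the feedback distributions with means $x$ and $y$, and let $\mathrm{kl}$ be the binary divergence. The change-of-measure inequality [12] states that, for every instance $s'$ and every event $\mathcal A$ determined at stopping,
$$\sum_eN_e\,\mathrm{KL}(s(e),s'(e))\ge\mathrm{kl}(\Pr\nolimits_s[\mathcal A],\Pr\nolimits_{s'}[\mathcal A]).$$
We have $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ and $\log2\le\ell/4$. Therefore
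$$\sum_eN_e\,\mathrm{KL}(s(e),s'(e))\ge\big(\Pr\nolimits_s[\text{the output is incorrect for }s']-\tfrac14\big)\ell.\tag8$$

Fix $\rho'\in(\beta,\rho)$ and $\xi\in(0,1/(4\beta))$ with $1-\xi>\beta(\xi+1/\rho')$. Let $\kappa=\log(1/\xi)$ for Bernoulli feedback and $\kappa=1/(2R^2)$ for Gaussian feedback. For all $r\in[0,1]$,
$$\mathrm{KL}(r,\xi)\le\kappa,\qquad\mathrm{KL}(r,1-\xi)\le\kappa,\qquad\mathrm{KL}(r,\varphi_\gamma(r))\le\kappa\gamma.$$
In the Bernoulli case, the last inequality uses $\mathrm{kl}(r,y)\le r\log(r/y)$ for $y\le r$. Also, $\mathrm{KL}(1-x,1-y)=\mathrm{KL}(x,y)$.

### B.1 Alternative instances

Consider the constant instances $\xi$ and $1-\xi$. Both have optimum $\xi m$, and the two costs of any clustering sum to $m>2\beta\xi m+2\epsilon$. Hence no clustering is correct for both. For one of them the output is incorrect with probability at least $1/2$, so (8) gives
$$N(E)\ge\ell/(4\kappa).\tag9$$

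Set $\gamma=\ell/(8\kappa N(E))$ and $\lambda=L_\gamma$. For $Y\subseteq E$, define the instance $s^Y$ by
$$|s^Y(e)-C^*(e)|=\begin{cases}1-\xi&e\in Y,\\ \varphi_\gamma(r_e^*)&e\notin Y.\end{cases}$$
For $s'=s^Y$, the left side of (8) is at most $\kappa N(Y)+\ell/8$. Taking $Y=\emptyset$ shows that, under $s$, the output is correct for $s^\emptyset$ with probability at least $5/8$.

Let $K_1\ge1$ be a large constant. Call $Y$ *decisive* if $|Y|\ge K_1\lambda$ and some clustering differs from $C^*$ on all of $Y$ and on at most $|Y|/\rho'$ other pairs.

**Lemma 9.** *If $Y$ is decisive, then no clustering is correct for both $s^\emptyset$ and $s^Y$, and $N(Y)\ge\ell/(4\kappa)$.*

*Proof.* The clustering in the definition shows that $\mathrm{OPT}(s^Y)\le(\xi+1/\rho')|Y|+\lambda$.

Since $\mathrm{cost}_{s^\emptyset}(C^*)\le\lambda$ and $\epsilon\le\lambda$, any $C$ that is correct for $s^\emptyset$ has $d(C,C^*)\le(\beta+2)\lambda$. Thus
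$$\mathrm{cost}_{s^Y}(C)\ge(1-\xi)\big(|Y|-(\beta+2)\lambda\big).$$
By the choice of $\xi$, this exceeds $\beta\,\mathrm{OPT}(s^Y)+\epsilon$ when $K_1$ is large. Now (8) gives $\kappa N(Y)+\ell/8\ge3\ell/8$. ∎

### B.2 Packing decisive sets

Put $y_e=4\kappa N_e/\ell$. Then $y(E)\ge1$ by (9), and $y(Y)\ge1$ for every decisive $Y$.

**Lemma 10.** $H_\rho(\lambda)=O(y(E))$.

*Proof.* Choose a constant $M$ with
$$M^2\ge\rho K_1,\qquad 2K_1/M^2+1/M\le\min\{1/2,\ 1/\rho'-1/\rho\}.$$
Call a cluster of $C^*$ *large* if its size is at least $b_0=M\sqrt\lambda$. For a large $A$, let $t_A=\lceil2K_1\lambda/|A|\rceil$. Then
$$\frac{t_A}{|A|}\le\min\Big\{\frac12,\frac1{\rho'}-\frac1\rho\Big\},\qquad\frac{|A|}{\lambda+|A|}\le\frac{2K_1}{t_A}.\tag{10}$$
We bound the contributions of four classes of pairs to $H_\rho(\lambda)$. Together they cover $E$.

*Pairs inside a large cluster.* Take $\lfloor|A|/t_A\rfloor$ disjoint subsets $U\subset A$ of size $t_A$. Splitting off $U$ shows that $U\times(A\setminus U)$ is decisive. Each pair lies in at most two of these sets, so $\sum_A|A|/t_A\le4y(E)$. By (10), this class contributes $O(y(E))$. It also follows that there are at most $4y(E)$ large clusters.

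*Unbalanced pairs between distinct clusters, the larger of which is large.* Let $U_A$ be the union of the clusters of size less than $|A|/\rho$. For $U\subseteq U_A$ of size $t_A$, moving $U$ into $A$ changes all of $U\times A$. By (10), it changes at most $t_A|A|/\rho+t_A^2\le t_A|A|/\rho'$ other pairs. Hence $U\times A$ is decisive.

This produces $\sum_A\lfloor|U_A|/t_A\rfloor$ disjoint decisive sets. Adding one for each large cluster gives $\sum_A|U_A|/t_A\le5y(E)$. By (10), this class contributes $O(y(E))$.

*Balanced pairs meeting a large cluster.* The two clusters $A,B$ satisfy $|A||B|\ge M^2\lambda/\rho\ge K_1\lambda$. Merging them shows that $A\times B$ is decisive. These blocks are disjoint, and each contributes less than 1. Their total is at most $y(E)$.

*Pairs inside the union $S$ of the clusters that are not large.* These contribute at most $|S|^2/\lambda$, which is $O(1)$ if $|S|\le8b_0$. Otherwise select each cluster in $S$ independently with probability $p=8b_0/|S|$. Let $Y$ be the set of pairs between distinct selected clusters.

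The number $J$ of selected vertices has mean $8b_0$ and variance at most $8b_0^2$. By Chebyshev's inequality, $J\ge4b_0$ with probability at least $1/2$. In that case $|Y|\ge J(J-b_0)/2\ge K_1\lambda$, and merging the selected clusters shows that $Y$ is decisive. Therefore
$$1/2\le\mathbb E[y(Y)]\le p^2y(E),$$
which gives $|S|^2/\lambda\le128M^2y(E)$. ∎

By the choice of $\gamma$, we have $1/\gamma=2y(E)$. Hence $H^*_\rho\le H_\rho(\lambda)+1/\gamma=O(\mathbb E[T]/\ell)$, which proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

**Upper bound.** Choose $\sigma$ and $\theta$ as in Section 3 with $\rho=1$. Let $L=1+\epsilon+\mathrm{OPT}(s)$, $t=\theta/4$, and $W=\{e:|\bar s(e)-s(e)|>t\}$.

Suppose that $|W|\le\theta L$ and that the offline step succeeds. Let $s'$ equal $s$ on $W$ and $\psi(\bar s)$ elsewhere. Then $s'$ is faithful at every pair, and
$$\mathrm{cost}_{s'}(C)\le\sigma\,\mathrm{cost}_{s'}(C^*)+\theta+(1+\sigma)\theta L.$$
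By Lemma 3, the output $C$ is correct.

Let $p_e=\Pr[e\in W]$. We claim that $p(E)\le L\exp(-c_1N)$ for a constant $c_1>0$. In the sub-Gaussian model, this follows from Lemma 4(a) and $N\ge K\log n$.

In the bounded model, assume by symmetry that $s(e)=\mu_e$. If $\mu_e\ge t/9$, Hoeffding's inequality gives $p_e\le2\exp(-2Nt^2)$. If $\mu_e<t/9$, then $e\in W$ requires $\bar s(e)>t$, and Chernoff's inequality gives
$$p_e\le(3\mu_e/t)^{Nt}\le(3\mu_e/t)\,3^{1-Nt}.$$
In both cases $p_e\le\mu_e\exp(-c_1N)$ when $K$ is large. The claim follows because $\mu(E)\le\mathrm{OPT}(s)$.

With $k=\lceil\theta L\rceil$, independence gives
$$\Pr[|W|\ge k]\le\frac{p(E)^k}{k!}\le\Big(\frac{3\exp(-c_1N)}\theta\Big)^k\le\exp(-c_1\theta NL/2).$$
The offline step fails with probability at most $\exp(-3T)\le\exp(-NL)$. Adding the two probabilities proves the upper bound.

**Lower bound.** Take $s\equiv0$. In the notation of Appendix B, $s^\emptyset=s$ and $L_\gamma=1+\epsilon$ for every $\gamma$. Let $b$ be the least integer with $\binom b2\ge K_1(1+\epsilon)$. Then $b\le n$ if $c$ is small.

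By averaging, there is a set of $b$ vertices whose set $Y$ of internal pairs receives at most $T\binom b2/m$ expected queries under $s$. The set $Y$ is decisive. The first assertion of Lemma 9, which does not depend on the algorithm, shows that $s$ and $s^Y$ have no common correct answer. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12\exp(-\kappa T\binom b2/m)$. Finally, $\binom b2=O(1+\epsilon)$, and both instances have optimum $O(1+\epsilon)$. ∎
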